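# Oracle Selection and Exact Minimax Estimation in Semiparametric Time Series Regression with Integrated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time series regression with a nonparametric trend when covariates and errors may have long memory or unit roots of unknown orders. The covariates are independent of the errors. After differencing, they are sub-Gaussian linear processes, and the errors are a linear process with four moments. The spectra satisfy a continuity condition that permits zeros and poles only at the origin. We construct a penalized weighted least squares estimator and prove its oracle property under sparsity, eigenvalue and signal conditions and a weak condition on the trend. There may be more candidate covariates than observations. We then consider a fixed set of fractionally integrated active covariates, stationary Gaussian errors, and a Sobolev ball of integer order $s$ whose members are smoother than the covariates. We find the exact asymptotic minimax variance and show that the same estimator attains it without knowing the ball, the memory orders or the spectra. For random walk covariates and short memory errors, the minimax rate is $n^{-(4s+1)/(4s+2)}$.

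## 1. Introduction

Semiparametric regression separates the effects of covariates from a trend of unspecified form. Kato and Shiohama [1] combined autoregressive prewhitening with the penalties of Fan and Li [2]. Their main result, Theorem 2.3 of [1], is an oracle property: irrelevant variables are deleted, and the remaining estimates are root-$n$ asymptotically normal. It assumes a fixed number of covariates of unit variance, short memory Gaussian errors, and a trend spanned by finitely many known functions. They left open efficient estimation under long-range dependence and the extension to cointegrating regression.

For stationary covariates, You and Chen [3] studied semiparametric generalized least squares (GLS), and Aneiros-Pérez et al. [4] allowed long memory errors. Without a nonparametric trend, Hidalgo and Robinson [5] attained GLS efficiency under unknown long memory, and Nobari and Gibberd [6] treated high-dimensional penalized GLS. For integrated covariates, Hansen [7] and Robinson and Iacone [8] allowed parametric trends. Penalized estimation with such covariates is studied by Mendes [9], Mei and Shi [10], and Chen et al. [11]. Dong and Linton [12] developed series estimators for additive models containing a trend and an integrated regressor.

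With an integrated covariate, information is concentrated at low frequencies, where a nonparametric trend can hide it. Two lines of work come closest to this problem. Bolin and Wallin [13] and Datta and Stein [14] determine when a slope is consistently estimable in the presence of a random nuisance field. Golubev and Härdle [15] find a constant of the type of Pinsker [16] in the *second-order* risk of the root-$n$ partially linear model. To our knowledge, neither the minimax rate nor its constant has been determined for integrated covariates and a Sobolev trend.

This paper strengthens the oracle property of [1] for the regression coefficients in two ways.

1. Theorem 2.2 covers strictly exogenous covariates of mixed and unknown integration orders, non-Gaussian errors of unknown memory, trends with no known basis, and sparse models with more candidates than observations.
2. Theorem 2.3 shows that the estimator is adaptively minimax, including the constant, for a fixed active set, stationary Gaussian errors and sufficiently smooth Sobolev balls. When the covariate memory exceeds the error memory by at least $1/2$, the trend affects the *first-order* risk.

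Weighting frequency bands by residual energy goes back to Hannan [17], and for cointegration to Phillips [18]. Blockwise adaptation is due to Efromovich and Pinsker [19], and our lower bound follows the Gaussian prior method of [16]. Cosine transforms of persistent series are used by Müller and Watson [20]. Our control of leakage is related to the end corrections of Corbae et al. [21] and the differencing and tapering of Hurvich and Chen [22]. The additional ingredient is a system of exactly orthogonal subspaces that nearly diagonalizes all admissible covariances at once (Lemma A.1).

Section 2 presents the procedure and its sampling properties. Section 3 gives explicit examples, and Section 4 concludes. Proofs are in the appendix.

## 2. Estimation Procedures

### 2.1. The Model and Weighted Estimation

Consider

$$y_t=\alpha(t/n)+\beta'x_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{2.1}$$

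or $y=\alpha+X\beta+\varepsilon$ in vector form. The support $S$ of $\beta\in\mathbb R^p$ satisfies $1\le|S|\le K$ for a known $K$. Let $|v|_0$ count the nonzero entries of $v$, and let $\mathcal V=\{v:|v|_0\le2K\}$. Write $e_j$ for the coordinate vectors, $\nabla$ for the difference operator, and

$$\mu(\lambda)=4\sin^2(\lambda/2),\qquad \langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda .$$

Functions on $(0,\pi]$ are extended evenly and periodically.

Fix a nondecreasing function $w$ with $w(0+)=0$ and $w(z)\le w_1(1+z)$. Call a positive function $g$ on $(0,\pi]$ *regular* if

$$|\log g(\lambda)-\log g(\lambda')|\le w\big(|\log\mu(\lambda)-\log\mu(\lambda')|\big).$$

For a suitable $w$, this holds for $\mu^{-d}$ times any positive continuous function on $[0,\pi]$, whatever the real number $d$.

We assume the following for some fixed integer $q\ge0$, which need not be known.

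**(A.1)** $\nabla^q\varepsilon_t=\sum_{j\in\mathbb Z}B_j\zeta_{t-j}$, where $\sum B_j^2<\infty$ and the $\zeta_t$ are i.i.d. with mean zero, variance one and finite fourth moment.

**(A.2)** The spectrum $f=\mu^{-q}|\sum B_je^{ij\lambda}|^2$ is regular.

**(B.1)** $\nabla^qx_t=\sum_{j\in\mathbb Z}A_j\eta_{t-j}$ with square summable matrices $A_j$. All entries $\eta_{tk}$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms. The pair $(x,\eta)$ is independent of $(\varepsilon,\zeta)$.

**(B.2)** Put $A(\lambda)=\sum A_je^{ij\lambda}$ and $F=\mu^{-q}\operatorname{Re}(AA^*)$. For each nonzero $v\in\mathcal V$, the function $F_v=v'Fv$ is regular.

**(C.1)** Either $\|\nabla^q\alpha\|^2=o(n)$, where $\nabla^q\alpha\in\mathbb R^{n-q}$, or the $\eta_{tk}$ are Gaussian and $\alpha\in\mathbb R^n$ is arbitrary.

**(C.2)** With $\ell=\log(pn)$, the tuning parameter $J$ satisfies $K^2\ell^4=o(J)$ and $J=o(n)$.

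These conditions persist when $q$ is increased. Every fixed Riemann integrable trend satisfies (C.1) with $q=1$. The error law and the constants in the assumptions are fixed. The quantities $p,K,A_j$ and the nonrandom $\alpha,\beta$ may change with $n$.

We now construct the weights. Put $\rho=1/\log n$, $r=\lceil\log n\rceil$ and $\nu_b=4e^{-b\rho}$. Define the frequency bands

$$\Omega_b=\{\lambda\in(0,\pi]:\nu_b<\mu(\lambda)\le\nu_{b-1}\},\qquad b=1,\dots,N,$$

where $N$ is the largest integer with $\nu_N\ge\mu(\pi J/n)$. We write $g_b$ for the value of a function $g$ at the lower endpoint of $\Omega_b$.

Let $D$ be the $n\times n$ matrix given by $(Da)_t=2a_t-a_{t-1}-a_{t+1}$, with $a_0=a_1$ and $a_{n+1}=a_n$. Its eigenvectors are $(\cos\{\pi j(t-\frac12)/n\})_{t\le n}$, with eigenvalues $\mu(\pi j/n)$, for $0\le j<n$. Let $\mathcal C_b$ be the span of those with $\pi j/n\in\Omega_b$, and set

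$$E_b=\{D^ra:\ a\in\mathcal C_b,\ \ a_t=0\text{ for }t\le2r\text{ and for }t>n-2r\}.\tag{2.2}$$

These spaces are mutually orthogonal. Let $m_b=\dim E_b$, and let $P_b$ be the orthogonal projection on $E_b$. Define

$$\hat s_b^2=\frac1{m_b}\min_{|\gamma|_0\le K}\|P_b(y-X\gamma)\|^2,\qquad \widehat W=\sum_{b=1}^N\hat s_b^{-2}P_b .\tag{2.3}$$

Thus the trend is not estimated. Bands in which it is large receive little weight.

The oracle estimator $\hat\beta^{\,o}$ vanishes outside $S$ and has

$$\hat\beta^{\,o}_S=(X_S'\widehat WX_S)^{-1}X_S'\widehat Wy .$$

The inverses exist with probability tending to one. Its precision is described by the nonrandom matrix

$$I=\sum_{b=1}^N\frac{m_bF_b}{f_b+\|P_b\alpha\|^2/m_b}.\tag{2.4}$$

For any sequence of nonzero $\mathbf c\in\mathbb R^S$, put

$$\sigma_n^2=\mathbf c'(I_{SS})^{-1}\mathbf c,\qquad \hat\sigma_n^2=\mathbf c'(X_S'\widehat WX_S)^{-1}\mathbf c .$$

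**Theorem 2.1.** *Under (A.1), (A.2), (B.1), (B.2), (C.1) and (C.2),*

$$\mathbf c'(\hat\beta^{\,o}_S-\beta_S)/\sigma_n\xrightarrow{D}N(0,1),\qquad \hat\sigma_n/\sigma_n\xrightarrow{P}1 .$$

### 2.2. Variable Selection and Penalized Least Squares

The proposed estimator is a global minimizer

$$\hat\beta\in\arg\min_{|\gamma|_0\le K}\big\{(y-X\gamma)'\widehat W(y-X\gamma)+\xi|\gamma|_0\big\}.\tag{2.5}$$

For an orthogonal design this penalty gives hard thresholding. It is unaffected by the scales of the covariates, so one value of $\xi$ serves all integration orders. Selection requires the following eigenvalue condition.

**(B.3)** For a fixed $c_0>0$, $F_v(\lambda)\ge c_0\sum_jv_j^2F_{jj}(\lambda)$ for all $v\in\mathcal V$ and $\lambda\in(0,\pi]$.

Suppose, for example, that $F=\Lambda\Gamma\Lambda$, where $\Lambda=\operatorname{diag}(\mu^{-d_j/2})$ and the $d_j$ are bounded. Then (B.2) and (B.3) hold if $\Gamma$ is continuous on $[0,\pi]$ in operator norm and has eigenvalues bounded away from zero and infinity, both uniformly in $n$. This includes vector fractional ARIMA processes of fixed dimension with a stable, invertible, nonsingular ARMA part.

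### 2.3. An Estimation Algorithm

*Step 1.* Construct the spaces (2.2). They do not depend on the data.

*Step 2.* Compute the residual variances (2.3) by subset regression within each band.

*Step 3.* Minimize (2.5) over subsets of size at most $K$, and compute $\hat\sigma_n$ on the selected subset.

### 2.4. Information Criteria

Criterion (2.5) is a weighted form of the extended BIC of Chen and Chen [23]. If $K$ and $\log p$ are bounded by powers of $\log n$, then

$$J=\lceil\exp\sqrt{\log n}\,\rceil,\qquad \xi=\log(pn)\log\log n\tag{2.6}$$

meet all the tuning requirements in this paper. For fixed $p$, the choices $K=p$ and $\xi=\log n$ are also admissible.

### 2.5. Sampling Properties

We first establish the oracle property.

**Theorem 2.2.** *Assume the conditions of Theorem 2.1 and (B.3). There is a constant $C_1$, depending only on $c_0$ and the sub-Gaussian bound, with the following property. If*

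$$\xi\to\infty,\qquad \xi\ge C_1\log p,\qquad \min_{j\in S}\beta_j^2I_{jj}\ge C_1\xi,\tag{2.7}$$

*then:*

1. *(sparsity) with probability tending to one, $\hat\beta$ is unique, has support $S$, and equals $\hat\beta^{\,o}$;*
2. *(asymptotic normality) $\mathbf c'(\hat\beta_S-\beta_S)/\sigma_n\xrightarrow{D}N(0,1)$, and the same holds with $\hat\sigma_n$ in place of $\sigma_n$.*

Next we show that this variance is the best possible in the minimax sense. For an integer $s\ge1$ and $L>0$, let

$$\mathcal W(s,L)=\Big\{\alpha\in H^s[0,1]:\int_0^1(\alpha^{(s)})^2\le L^2\Big\}.$$

No boundary conditions are imposed. We add one assumption.

**(D.1)** The set $S$ is fixed, $F_{SS}=\Lambda\Gamma\Lambda$ with $\Lambda=\operatorname{diag}(\mu^{-d_j/2})_{j\in S}$, and $f=\mu^{-d_0}g$. Here $\Gamma$ and $g$ are fixed, continuous and positive (definite) on $[0,\pi]$. The fixed orders satisfy $d_0<\frac12$ and $0\le d_j<s+\frac12$. The covariates in $S$ have the representation (B.1) with $q=s$. Finally,

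$$J=o(n\lambda_n),\qquad\text{where }\lambda_n=n^{-2s/(2s+1-2d_0)} .$$

Since $n\lambda_n$ is a positive power of $n$, the choice (2.6) satisfies the last requirement for every $s$ and $d_0$.

For $v$ supported in $S$, define

$$\mathcal I_n(v)=\inf\Big\{n\Big\langle\frac{F_v}{f+h}\Big\rangle:\ h\ge0,\ \langle\mu^sh\rangle\le L^2n^{-2s}\Big\},\qquad V_n=\sup_{v\ne0}\frac{(\mathbf c'v_S)^2}{\mathcal I_n(v)}.\tag{2.8}$$

**Theorem 2.3.** *Assume (A.1), (A.2), (B.1)–(B.3), (C.2) and (D.1). Let $\xi\to\infty$ and $\xi\ge C_1\log p$.*

1. *(attainment) Take any sequences $\alpha\in\mathcal W(s,L)$ and $\beta$ with support $S$ such that $\min_{j\in S}\beta_j^2\,\mathcal I_n(e_j)\ge2C_1\xi$. Then the conclusions of Theorem 2.2 hold, and $\sigma_n^2\le(1+o(1))V_n$.*

2. *(lower bound) Let the errors be stationary, centered and Gaussian with spectral density $f$. For any sequence $\beta^\circ$ supported in $S$, let $\mathcal N_n(A)$ consist of the $\beta$ supported in $S$ with $\mathcal I_n(\beta-\beta^\circ)\le A$. Let $T_n$ be any estimators, which may use $S$, $s$, $L$ and the laws of the covariates and errors. Then, for every $z>0$,*

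$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \inf_{\alpha\in\mathcal W(s,L),\ \beta\in\mathcal N_n(A)}P\big(|T_n-\mathbf c'\beta_S|\le z\sqrt{V_n}\big)\le2\Phi(z)-1,\tag{2.9}$$

*where $\Phi$ is the standard normal distribution function. Equality holds for $T_n=\mathbf c'\hat\beta_S$ if $\min_{j\in S}(\beta_j^\circ)^2\,\mathcal I_n(e_j)\ge3C_1\xi$.*

We call $V_n$ the minimax variance in the sense of (2.9). With the tuning (2.6), one estimator attains it for all admissible $s$, $L$, memory orders and spectra. Moreover, the interval $\mathbf c'\hat\beta_S\pm z\hat\sigma_n$ has asymptotic coverage $2\Phi(z)-1$ uniformly over the parameters in part (1). Its half-length is at most $(1+o_p(1))z\sqrt{V_n}$.

## 3. Examples

The first consequence is the classical GLS limit, now with long memory errors and rough trends allowed.

**Corollary 3.1.** *Under the conditions of Theorem 2.2, suppose that $S$ and $F_{SS}$ are fixed, $F_{SS}/f$ is integrable, and $\|\nabla^q\alpha\|^2=o(n)$. Then*

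$$\sqrt n(\hat\beta_S-\beta_S)\xrightarrow{D}N\big(0,\langle F_{SS}/f\rangle^{-1}\big).$$

The second evaluates the minimax variance.

**Corollary 3.2.** *Under the conditions of Theorem 2.3, suppose that $d_j=d$ for all $j\in S$. Put $a_1=2s+1-2d_0$, $a_2=s+d-2d_0$ and $a_3=s+1-d$.*

*(i) If $d-d_0<\frac12$, then $V_n\sim n^{-1}\mathbf c'\langle F_{SS}/f\rangle^{-1}\mathbf c$.*

*(ii) If $d-d_0=\frac12$, then*

$$V_n\sim\frac{\pi a_1g(0)}{2s\,n\log n}\,\mathbf c'\Gamma(0)^{-1}\mathbf c .$$

*(iii) If $d-d_0>\frac12$, then*

$$V_n\sim\frac{\pi g(0)a_3(a_2-a_3)}{a_2\,n}\left(\frac{\pi a_1a_3L^2}{a_2\,g(0)\,n^{2s}}\right)^{(a_2-a_3)/a_1}\mathbf c'\Gamma(0)^{-1}\mathbf c .$$

In ordinary cointegration, $d=1$ and $d_0=0$, so the minimax standard deviation has order $n^{-(4s+1)/(4s+2)}$. For a single random walk with increment variance $\sigma_x^2$, white noise errors of variance $\sigma^2$, and $s=1$, the slope has

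$$V_n\sim\frac{\pi\sigma^2}{2\sigma_x^2}\Big(\frac{3\pi L^2}{2\sigma^2}\Big)^{1/3}n^{-5/3}.$$

## 4. Concluding Remarks

The results address both questions raised in [1] for strictly exogenous covariates. Endogenous covariates and lagged responses are not covered, and (B.3) excludes cointegration among small sets of covariates. Unlike [1], we assume a linear process for the differenced covariates and use one specific penalty. The statements of [1] about basis coefficients have no counterpart here, because the trend is not expanded in a basis.

The optimality statement concerns Gaussian errors and the worst trend in a Sobolev ball. If the trend is known to be absent, the frequencies below $\pi J/n$ that we discard can carry useful information. Finally, the subset searches are expensive when $K$ is large.

## Appendix

## Proofs

Throughout, $n$ is large, $c$ and $C$ denote positive constants, and $o(1)$ terms are uniform in $b$ and $v$. For a vector $a$, write $\mathcal Fa(\lambda)=\sum_ta_te^{it\lambda}$. Put $E=\bigoplus_bE_b$ and $M=\min_bm_b$.

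Since $d\lambda/d\log\mu=\tan(\lambda/2)\ge\lambda/2$, we have $n|\Omega_b|/\pi\ge\rho J/2$. Definition (2.2) imposes $4r$ constraints, and $D$ is invertible on $\mathcal C_b$. Hence (C.2) gives

$$m_b=(1+o(1))\frac{n|\Omega_b|}{\pi},\qquad N\le2\ell^2,\qquad K^2\ell^3=o(M).\tag{P.1}$$

**Lemma A.1.** *Let $a=\sum_ba_b$ with $a_b\in E_b$.*

*(i) The vector $a$ is orthogonal to polynomials of degree below $2r$, and $\mathcal F(D^ka)=\mu^k\mathcal Fa$ for integers $|k|\le r$.*

*(ii) For $0\le k\le r$ and any $\alpha\in\mathbb R^n$, $\ \sum_b\nu_b^k\|P_b\alpha\|^2\le\|\nabla^k\alpha\|^2$.*

*(iii) For regular $g$, put $\tilde a=\sum_bg_b^{1/2}a_b$. Uniformly in $g$ and $a$,*

$$\big\langle|g^{1/2}\mathcal Fa-\mathcal F\tilde a|^2\big\rangle=o(1)\|\tilde a\|^2 .$$

*In particular, $\langle g|\mathcal Fa|^2\rangle=(1+o(1))\sum_bg_b\|a_b\|^2$.*

*Proof.* (i) On vectors vanishing at $1$ and $n$, the matrix $D$ agrees with the negative second difference on $\mathbb Z$ applied to the extension by zero. That operator has symbol $\mu$. Write $a=D^ra^0$, where $a^0$ vanishes in its first and last $2r$ positions. Each application of $D$ removes at most one zero at each end. Therefore $\mathcal F(D^ja^0)=\mu^j\mathcal Fa^0$ for $0\le j\le2r$, which gives both assertions. Negative powers of $D$ are taken on the orthogonal complement of the constants.

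(ii) By (i), each $a\in E$ can be written $a=(\nabla^k)'a^{(k)}$, and

$$\|a^{(k)}\|^2=\langle\mu^{-k}|\mathcal Fa|^2\rangle=a'D^{-k}a .$$

Take $a=\sum_b\nu_b^kP_b\alpha$, and let $U$ be the left side of the inequality in (ii). Then $a'\alpha=U$ and $a'D^{-k}a\le U$. The Cauchy–Schwarz inequality gives $U\le U^{1/2}\|\nabla^k\alpha\|$.

(iii) Put $z_b=\log(\mu/\nu_b)$. The numbers $z_b/\rho$ have unit spacing, so $\sum_b(1+z_b^2/\rho^2)^{-1}\le C$ at every frequency. By the Cauchy–Schwarz inequality in $b$, it suffices to prove

$$\Big\langle(1+z_b^2/\rho^2)\big(\sqrt{g/g_b}-1\big)^2|\mathcal Fa_b|^2\Big\rangle=o(1)\|a_b\|^2 .\tag{P.2}$$

Let $\psi_b=\mu/\nu_b+\nu_b/\mu-2$. Then $\psi_b\ge z_b^2$ everywhere and $\psi_b\le2\rho^2$ on $\Omega_b$. Since $\psi_b^k$ is a Laurent polynomial in $\mu$, part (i) and Parseval's identity give

$$\langle\psi_b^{2k}|\mathcal Fa_b|^2\rangle\le(2\rho^2)^{2k}\|a_b\|^2,\qquad 1\le k\le r .$$

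In particular $\langle\psi_b|\mathcal Fa_b|^2\rangle\le2\rho^2\|a_b\|^2$. The region $|z_b|\le\sqrt\rho$ therefore contributes at most $3(e^{w(\sqrt\rho)/2}-1)^2\|a_b\|^2$ to (P.2).

On the remaining region, $\psi_b>\rho$ and $e^{|z_b|}\le2+\psi_b\le3\psi_b/\rho$. Fix an integer $k\ge(1+w_1)/2$. The factor multiplying $|\mathcal Fa_b|^2$ is then at most

$$2\rho^{-2}\psi_b\,e^{w_1(1+|z_b|)}\le C\rho^{-1}(\psi_b/\rho)^{2k}.$$

This region contributes at most $C\rho^{2k-1}\|a_b\|^2$, which proves (P.2). □

For $a\in E$, write $a=(\nabla^q)'a^{(q)}$ and apply (B.1). This gives $a'Xv=\sum_t\theta_t'\eta_t$, where the Fourier transform of $(\theta_t)$ has norm $F_v^{1/2}|\mathcal Fa|$. Thus

$$\sum_t\|\theta_t\|^2=\langle F_v|\mathcal Fa|^2\rangle,\qquad \sup_t\|\theta_t\|\le\langle F_v^{1/2}|\mathcal Fa|\rangle .\tag{P.3}$$

Similarly, $a'\varepsilon$ is a linear form in the $\zeta_t$. By Lemma A.1, for $v\in\mathcal V$,

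$$\operatorname{Var}(a'Xv)=(1+o(1))\sum_bF_{v,b}\|a_b\|^2,\qquad \operatorname{Var}(a'\varepsilon)=(1+o(1))\sum_bf_b\|a_b\|^2 .\tag{P.4}$$

We use two standard facts about independent, centered, uniformly sub-Gaussian variables [24, 25]:

$$P(|\theta'\eta|>x\|\theta\|)\le2e^{-cx^2},$$

$$P(|\eta'B\eta-E\eta'B\eta|>x)\le2\exp\big\{-c\min(x^2/\|B\|_{HS}^2,\ x/\|B\|)\big\}.$$

They extend by truncation to the infinite sequences used here.

Put $u=\alpha+\varepsilon$ and define

$$\omega_b=\frac{m_b}{\|P_bu\|^2},\qquad \bar\omega_b=\Big(f_b+\frac{\|P_b\alpha\|^2}{m_b}\Big)^{-1},\qquad W=\sum_b\omega_bP_b,\qquad \overline W=\sum_b\bar\omega_bP_b,$$

$$G_b=E(X'P_bX),\qquad G=\sum_b\omega_bG_b,\qquad \widehat G=X'\widehat WX,\qquad Z=X'Wu,\qquad \widehat Z=X'\widehat Wu .$$

Write $\|v\|_G^2=v'Gv$ and $\hat\delta=\hat\beta^{\,o}-\beta$. Let $\delta=(G_{SS})^{-1}Z_S$. Vectors indexed by $S$ are extended by zero.

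Conditionally on the errors, $G$ is fixed. For $v\in\mathcal V$, the variable $v'Z$ is then a linear form in $\eta$, and (P.4) gives

$$\operatorname{Var}(v'Z\mid\varepsilon)=(1+o(1))\sum_b\omega_bm_bF_{v,b}=(1+o(1))\|v\|_G^2 .\tag{P.5}$$

**Lemma A.2.** *Under the conditions of Theorem 2.1, $\max_b|\omega_b/\bar\omega_b-1|=o_p(1)$, and hence $v'Gv=(1+o_p(1))v'Iv$ uniformly on $\mathcal V$. With probability tending to one, for all $v\in\mathcal V$,*

$$|v'(\widehat G-G)v|\le C\sqrt{K\ell/M}\,\|v\|_G^2,\qquad \|\delta\|_G\le C\sqrt{K\ell},\qquad \|\hat\delta-\delta\|_G=o(1).\tag{P.6}$$

*Proof.* By (P.4), $E\|P_bu\|^2=(1+o(1))m_b/\bar\omega_b$. The fourth moment assumption gives

$$\operatorname{Var}\|P_bu\|^2\le C(f_b\|P_b\alpha\|^2+m_bf_b^2)\le Cm_b/\bar\omega_b^2 .$$

Chebyshev's inequality and $N/M\to0$ prove the first assertion.

Now condition on the errors. The variable $\|P_bXv\|^2$ is a quadratic form in $\eta$ of rank at most $m_b$ and operator norm at most $2F_{v,b}$. Its mean is $v'G_bv=(1+o(1))m_bF_{v,b}$.

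For each band and each support of size $\min(2K,p)$, take a $1/4$-net of the unit sphere of the norm defined by $G_b$. Do the same for $G$. These nets have at most $e^{CK\ell}$ points in total. The supremum of the absolute value of a linear or quadratic form over a sphere is at most twice its maximum over such a net. Hence, with probability tending to one, for all $b$ and $v\in\mathcal V$,

$$\big|\|P_bXv\|^2-v'G_bv\big|\le C\sqrt{K\ell/M}\;v'G_bv,$$

$$|u'P_bXv|\le C\sqrt{K\ell\,F_{v,b}}\,\|P_bu\|,\qquad |v'Z|\le C\sqrt{K\ell}\,\|v\|_G .$$

The last inequality bounds $\|\delta\|_G$. The first two give, for nonzero $v\in\mathcal V$,

$$\|P_b(u-Xv)\|^2\ge\|P_bu\|^2-\frac{(u'P_bXv)^2}{\|P_bXv\|^2}\ge(1-CK\ell/M)\|P_bu\|^2 .$$

Since $\gamma=\beta$ is allowed in (2.3), it follows that

$$\omega_b\le\hat s_b^{-2}\le(1+CK\ell/M)\,\omega_b .$$

This yields the bound on $\widehat G-G$. It also yields, by (P.1),

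$$|v'(\widehat Z-Z)|\le\frac{C(K\ell)^{3/2}}M\sum_b(\omega_bm_bF_{v,b})^{1/2}\le\frac{C(K\ell)^{3/2}\sqrt N}{M}\|v\|_G=o(1)\|v\|_G .$$

Finally, $\widehat G_{SS}(\hat\delta-\delta)=(\widehat Z-Z)_S-(\widehat G-G)_{SS}\delta$. Therefore $\|\hat\delta-\delta\|_G\le o(1)+CK\ell/\sqrt M=o(1)$. □

*Proof of Theorem 2.1.* Lemma A.2 gives $\hat\sigma_n/\sigma_n\to1$ in probability and

$$\mathbf c'\hat\delta_S=\mathbf c'(G_{SS})^{-1}Z_S+o_p(\sigma_n).$$

Put $v=(I_{SS})^{-1}\mathbf c$, so that $\sigma_n^2=\sum_bm_b\bar\omega_bF_{v,b}$. Lemma A.2 also gives $\|(G_{SS})^{-1}\mathbf c-v\|_G=o_p(\sigma_n)$. By (P.5), we may replace $(G_{SS})^{-1}\mathbf c$ by $v$. We may also replace $W$ by $\overline W$, because the difference has conditional mean zero and conditional variance at most

$$2\sum_b(\omega_b-\bar\omega_b)^2\|P_bu\|^2F_{v,b}=o_p(\sigma_n^2).$$

Hence

$$\mathbf c'\hat\delta_S=(\overline Wu)'Xv+o_p(\sigma_n)=\sum_{t,k}\theta_{tk}\eta_{tk}+o_p(\sigma_n),$$

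where $\theta$ is independent of $\eta$ and $\|\theta\|^2/\sigma_n^2\to1$ in probability. For Gaussian $\eta$, the proof is complete.

Otherwise, by Lyapunov's theorem applied conditionally, it suffices to show that $\max|\theta_{tk}|=o_p(\sigma_n)$. Split $\theta=\theta^\varepsilon+\theta^\alpha$ according to $u=\varepsilon+\alpha$.

We have $\theta^\varepsilon=\mathcal K\zeta$ for a nonrandom linear operator $\mathcal K$. The two parts of (P.4) give

$$\|\mathcal K\|^2\le C\max_bF_{v,b}\bar\omega_b^2f_b\le C\sigma_n^2/M,\qquad \|\mathcal K\|_{HS}^2\le C\sum_bm_bF_{v,b}\bar\omega_b^2f_b\le C\sigma_n^2 .$$

Consequently

$$E\sum_{t,k}(\theta_{tk}^\varepsilon)^4\le C\sum_{t,k}\{E(\theta^\varepsilon_{tk})^2\}^2\le C\|\mathcal K\|^2\|\mathcal K\|_{HS}^2=o(\sigma_n^4).$$

For $\theta^\alpha$, put $\tilde a=\sum_bF_{v,b}^{1/2}\bar\omega_bP_b\alpha$, so that $\|\tilde a\|\le\sigma_n$. By (C.1) and Lemma A.1(ii), for every fixed $\tau>0$,

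$$\sum_{b:\,\nu_b>\tau}\|P_b\alpha\|^2=o(n).\tag{P.7}$$

Use $\bar\omega_b\ge f_b^{-1}-\|P_b\alpha\|^2/(m_bf_b^2)$ on the bands with $\nu_b>1$. With regularity and (P.7), this gives $\sigma_n^2\ge cnF_v(\pi)$. Splitting the bands at $\nu_b=\tau$, we obtain

$$\|D\tilde a\|^2\le C\tau^2\sigma_n^2+C_\tau F_v(\pi)\,o(n).$$

Hence $\|D\tilde a\|=o(\sigma_n)$. Now $\langle(1+\mu^2/\tau^2)^{-1}\rangle\le C\tau^{1/2}$. By (P.3), Lemma A.1 and the Cauchy–Schwarz inequality,

$$\max|\theta^\alpha_{tk}|\le o(\sigma_n)+\langle|\mathcal F\tilde a|\rangle\le o(\sigma_n)+C\tau^{1/4}\big(\|\tilde a\|^2+\tau^{-2}\|D\tilde a\|^2\big)^{1/2}.$$

Let $n\to\infty$ and then $\tau\to0$. □

*Proof of Theorem 2.2.* By (B.3), (P.4) and (P.6), with probability tending to one,

$$\min(v'Gv,\ v'\widehat Gv)\ge\frac{c_0}2\sum_jG_{jj}v_j^2,\qquad v\in\mathcal V.\tag{P.8}$$

Let $R=X'\widehat W(y-X\hat\beta^{\,o})=\widehat Z-\widehat G\hat\delta$, so that $R_S=0$. For $j\notin S$, put $v^j=e_j-(G_{SS})^{-1}G_{Sj}$. This is a projection residual, so $\|v^j\|_G^2\le G_{jj}$. Lemma A.2 and the bound on $\widehat Z-Z$ in its proof, applied on $S\cup\{j\}$, give

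$$R_j=(v^j)'Z+o(1)G_{jj}^{1/2}.$$

For $j\in S$, put $v^j=(G_{SS})^{-1}e_j$. By (P.8), $\|v^j\|_G^2\le2/(c_0G_{jj})$ and

$$\hat\delta_j=(v^j)'Z+o(1)G_{jj}^{-1/2}.$$

Both remainders are uniform in $j$. Apply (P.5), the conditional sub-Gaussian bound, and a union bound. Outside an event of probability $2pe^{-c\xi}+o(1)$,

$$\max_{j\notin S}R_j^2/G_{jj}\le c_0\xi/4,\qquad \max_{j\in S}G_{jj}\hat\delta_j^2\le\xi .$$

For large $C_1$, this probability tends to zero, and (2.7) gives $\frac{c_0}2G_{jj}(\hat\beta_j^{\,o})^2>\xi$ for all $j\in S$.

The remaining comparison is of a standard type; see Zhang and Zhang [26]. Let $\gamma$ have support $T$ with $|T|\le K$, and put $v=\gamma-\hat\beta^{\,o}$. The criterion at $\gamma$ minus the criterion at $\hat\beta^{\,o}$ equals $v'\widehat Gv-2R'v+\xi(|T|-|S|)$. By (P.8), this is at least

$$\sum_{j\in T\setminus S}\Big(\xi-\frac{2R_j^2}{c_0G_{jj}}\Big)+\sum_{j\in S\setminus T}\Big(\frac{c_0}2G_{jj}(\hat\beta_j^{\,o})^2-\xi\Big)+\frac{c_0}2\sum_{j\in S\cap T}G_{jj}v_j^2 .$$

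This is positive unless $\gamma=\hat\beta^{\,o}$, which proves (1). Part (2) follows from Theorem 2.1. □

The next lemma solves the variational problem (2.8). For nonzero $v$ supported in $S$, put

$$H=(\mu^sF_v)^{1/2},\qquad h_*=(\kappa H\mu^{-s}-f)_+,\qquad \lambda_*=\sup\{\lambda\le\pi:h_*(\lambda)>0\}.$$

Here $\kappa>0$ is chosen so that $\langle\mu^sh_*\rangle=L^2n^{-2s}$. This is possible because the left side is finite and continuous in $\kappa$ and increases from $0$ to $\infty$. Also put $h_0=\pi L^2n^{-2s}/\lambda_*$.

**Lemma A.3.** *Under (D.1), $h_*$ attains the infimum in (2.8). Uniformly in $v$,*

$$\lambda_*\asymp\lambda_n,\qquad \kappa H(\lambda_n)\asymp(\mu^sf)(\lambda_n)\asymp h_0,\qquad \mathcal I_n(v)\ge cn\lambda_nH(\lambda_n)/\kappa .$$

*There is a fixed $a_0>0$ such that, for $k=1,2$, $0<\vartheta\le1$ and $0<\lambda\le\pi$,*

$$\int_0^{\vartheta\lambda}H^k\le C\vartheta^{a_0}\lambda H(\lambda)^k.\tag{P.9}$$

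*Proof.* Minimizing a convex function of one variable shows that, pointwise for every $h\ge0$,

$$\frac{F_v}{f+h}+\kappa^{-2}\mu^sh\ \ge\ \frac{F_v}{f+h_*}+\kappa^{-2}\mu^sh_* .\tag{P.10}$$

Integration proves optimality. Next, $H\asymp\sum_j|v_j|\lambda^{s-d_j}$, and every exponent exceeds $-1/2$. This gives (P.9).

Write $h_*=f(\kappa\Xi-1)_+$, where

$$\Xi=\frac H{\mu^sf}\asymp\sum_j|v_j|\lambda^{-(s+d_j-2d_0)},\qquad s+d_j-2d_0>0 .$$

Since $\kappa\Xi(\lambda_*)\ge1$, we have $\kappa\Xi\ge2$ on $(0,c\lambda_*]$. The constraint then gives $n^{-2s}\ge c\lambda_*^{2s+1-2d_0}$. So $\lambda_*\le C\lambda_n<\pi$, and $\kappa\Xi(\lambda_*)=1$ by continuity. Conversely, by (P.9),

$$L^2n^{-2s}\le\kappa\int_0^{\lambda_*}H\le C\lambda_*(\mu^sf)(\lambda_*)\le C\lambda_*^{2s+1-2d_0}.$$

These facts prove the order relations. Finally, $F_v/(f+h_*)=H/\kappa$ on $(0,c\lambda_*]$. Integrating over this interval gives the bound on $\mathcal I_n(v)$. □

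*Proof of Theorem 2.3(1).* Let $\mathcal B_s$ be the density of a sum of $s$ independent uniform variables on $[0,1]$. Then

$$(\nabla^s\alpha)_t=n^{-s}\int\alpha^{(s)}\big((t-x)/n\big)\mathcal B_s(x)\,dx.\tag{P.11}$$

The integer translates of $\mathcal B_s$ sum to one. Jensen's inequality therefore gives $\|\nabla^s\alpha\|^2\le L^2n^{1-2s}$. In particular, (C.1) holds after increasing $q$ if necessary.

Let $\Omega=\bigcup_b\Omega_b$. Define $h=e^{-s\rho}\pi\|P_b\alpha\|^2/(n|\Omega_b|)$ on $\Omega_b$, and $h=0$ outside $\Omega$. By Lemma A.1(ii), $\langle\mu^sh\rangle\le L^2n^{-2s}$. By (P.1) and regularity,

$$v'Iv=(1+o(1))\,n\langle1_\Omega F_v/(f+h)\rangle .$$

Integrate (P.10) over $\Omega$. Each term on its right side is at most $H/\kappa$, so

$$n\langle1_\Omega F_v/(f+h)\rangle\ge\mathcal I_n(v)-2n\kappa^{-1}\langle1_{\Omega^c}H\rangle .$$

The set $\Omega^c$ lies in $(0,CJ/n]$, and $J/n=o(\lambda_n)$. By Lemma A.3, the last term is $o(\mathcal I_n(v))$. Hence $v'Iv\ge(1-o(1))\mathcal I_n(v)$, uniformly in $v$ and $\alpha$. This implies (2.7), and

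$$\sigma_n^2=\sup_v\frac{(\mathbf c'v_S)^2}{v'Iv}\le(1+o(1))V_n .\qquad\square$$

*Proof of Theorem 2.3(2).* Choose $v$ with $\|v\|=1$ and $(\mathbf c'v_S)^2/\mathcal I_n(v)\sim V_n$. Write $\mathcal I=\mathcal I_n(v)$, and fix $\epsilon\in(0,1/4)$.

*Step 1: the prior.* Put

$$Q=(1-2\epsilon)\mu^sh_*+\epsilon h_01\{|\lambda|\le\lambda_*\},$$

so that $\langle Q\rangle=(1-\epsilon)L^2n^{-2s}$. Let $\mathcal Z$ be a centered stationary Gaussian process on $\mathbb R$ with covariance $x\mapsto\langle e^{i\lambda x}Q\lambda^{2s}\mu^{-s}\rangle$.

Let $\alpha$ be the $s$-fold integral from zero of $n^s\mathcal Z(nx)$, plus an independent polynomial of degree below $s$ with i.i.d. $N(0,R^2)$ coefficients. By (P.11), $\nabla^s\alpha$ is stationary with spectral density $Q$.

The variable $\int_0^1(\alpha^{(s)})^2$ has mean $(1-\epsilon+o(1))L^2$. By the Gaussian fourth moment formula, Plancherel's identity and Lemma A.3, its variance is at most

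$$Cn^{4s-1}\langle Q^2\rangle\le Cn^{4s-1}\lambda_nh_0^2\le C/(n\lambda_n)\to0 .$$

Thus $P(\alpha\in\mathcal W(s,L))\to1$, uniformly in $R$.

Independently, take $\beta=\beta^\circ+\tau v$ with $\tau\sim N(0,A^{1/2}/\mathcal I)$. Then $P(\beta\notin\mathcal N_n(A))\le A^{-1/2}$.

*Step 2: the posterior.* Given $(y,X)$, the variable $\tau$ is normal with precision $A^{-1/2}\mathcal I+\mathcal J_R$, where

$$\mathcal J_R=(Xv)'\operatorname{Cov}(\alpha+\varepsilon)^{-1}Xv .$$

Let $R\to\infty$ with $n$ fixed. Only contrasts orthogonal to polynomials of degree below $s$ retain information, so

$$\mathcal J_R\to\mathcal J=(\nabla^sXv)'\Sigma^{-1}\nabla^sXv .$$

Here $\Sigma$ is the Toeplitz matrix of order $n-s$ with symbol $\psi=\mu^sf+Q$.

The event in (2.9) places $\tau$ in a data-dependent interval of half-length $z_n\mathcal I^{-1/2}$, where $z_n\to z$. Its posterior probability is largest when the interval is centered at the posterior mean. The function $x\mapsto\Phi(z_n\sqrt x)$ is concave. By bounded convergence and Jensen's inequality, the infimum in (2.9) is therefore at most

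$$2\Phi\Big(z_n\sqrt{A^{-1/2}+E\mathcal J/\mathcal I}\Big)-1+A^{-1/2}+o(1).\tag{P.12}$$

*Step 3: the expected information.* The process $\nabla^sXv$ has spectral density $H^2$. Hence $E\mathcal J=\langle H^2\mathcal C\rangle$, where

$$\mathcal C(\lambda)=\sup_{a\ne0}\frac{|\mathcal Fa(\lambda)|^2}{\langle\psi|\mathcal Fa|^2\rangle}$$

and $a$ ranges over complex vectors supported in $\{s+1,\dots,n\}$. This is the reciprocal of a Christoffel function, and we bound it by a reproducing kernel argument of the kind surveyed in [27].

Choose a smooth, compactly supported real function $\chi$, equal to one on $[0,1]$, with $\int\chi^2<1+\epsilon$. Put

$$k_n(\lambda)=\frac1{2\pi}\Big|\sum_t\chi(t/n)e^{it\lambda}\Big|^2 .$$

Since $a_t=a_t\chi(t/n)$, the convolution theorem and the Cauchy–Schwarz inequality give

$$\mathcal C(\lambda)\le\int_{-\pi}^\pi\frac{k_n(\lambda-\lambda')}{\psi(\lambda')}\,d\lambda'.$$

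It follows that

$$E\mathcal J\le\langle(k_n*H^2)/\psi\rangle,\qquad \int_{-\pi}^\pi k_n\le(1+\epsilon)n .\tag{P.13}$$

By construction and Lemma A.3, we have $\psi\ge(1-2\epsilon)\mu^s(f+h_*)$ and $\psi\ge c_\epsilon h_0$ at all frequencies.

Summation by parts gives $k_n(\lambda)\le C_jn^2(n|\lambda|)^{-j}$ on $[-\pi,\pi]$ for every $j$. So $k_n$ is smaller than every power of $1/n$ outside $|\lambda|\le\lambda_n(n\lambda_n)^{-1/2}$. This part of the kernel contributes $o(\mathcal I)$ to (P.13), because $\langle H^2\rangle\le C$, $1/h_0$ grows polynomially, and $\mathcal I\ge cn$.

The rest of the kernel has width $o(\lambda_n)$. Fix $\vartheta\in(0,1/2)$. At frequencies $|\lambda|>\vartheta\lambda_n$, regularity shows that $H^2$ changes by a factor $1+o(1)$ over this width. These frequencies contribute at most

$$(1+\epsilon+o(1))\,n\langle H^2/\psi\rangle\le\frac{1+\epsilon+o(1)}{1-2\epsilon}\,\mathcal I .$$

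By Lemma A.3, the frequencies $|\lambda|\le\vartheta\lambda_n$ contribute at most

$$\frac{C_\epsilon n}{h_0}\int_0^{2\vartheta\lambda_n}H^2\le C_\epsilon\vartheta^{a_0}\frac{n\lambda_nH(\lambda_n)}\kappa\le C_\epsilon\vartheta^{a_0}\mathcal I .$$

Letting $\vartheta\to0$ gives $\limsup E\mathcal J/\mathcal I\le(1+\epsilon)/(1-2\epsilon)$. Insert this in (P.12), and let $\epsilon\to0$ and $A\to\infty$. This proves (2.9).

*Step 4: equality.* Condition (B.3) gives $\mathcal I_n(v)\ge c_0v_j^2\mathcal I_n(e_j)$ for every $v$ supported in $S$. Since $\xi\to\infty$, all $\beta\in\mathcal N_n(A)$ eventually satisfy the signal condition of part (1). That part holds along arbitrary sequences of parameters, so the infimum in (2.9) for $\mathbf c'\hat\beta_S$ has lower limit at least $2\Phi(z)-1$. □

*Proof of Corollary 3.1.* Fix $v$ supported in $S$. Since $\bar\omega_b\le1/f_b$, we have $\limsup v'Iv/n\le\langle F_v/f\rangle$. On the bands with $\nu_b>\tau$, use $\bar\omega_b\ge f_b^{-1}-\|P_b\alpha\|^2/(m_bf_b^2)$ and (P.7). This gives $\liminf v'Iv/n\ge\langle1\{\mu>\tau\}F_v/f\rangle$. Let $\tau\to0$, and apply Theorem 2.2 and the Cramér–Wold device. □

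*Proof of Corollary 3.2.* All estimates are uniform over $\|v\|=1$. The function $h_*$ vanishes above $\lambda_*$, and $\lambda_*\to0$. In case (i), $F_v/f$ is integrable, so $\mathcal I_n(v)\sim n\langle F_v/f\rangle$.

In the other cases, $\kappa\Xi(\lambda)=(1+o(1))(\lambda_*/\lambda)^{a_2}$ uniformly on $(0,\lambda_*]$. Since $a_1=a_2+a_3$, the constraint becomes

$$L^2n^{-2s}\sim\frac{g(0)}\pi\lambda_*^{a_1}\Big(\frac1{a_3}-\frac1{a_1}\Big)=\frac{g(0)a_2}{\pi a_1a_3}\lambda_*^{a_1}.$$

Splitting the information integral at $\lambda_*$ gives

$$\mathcal I_n(v)\sim\frac{n\,v_S'\Gamma(0)v_S}{\pi g(0)}\left\{\frac{\lambda_*^{a_3-a_2}}{a_3}+\int_{\lambda_*}^1\lambda^{a_3-a_2-1}d\lambda\right\}.$$

In case (ii), $a_2=a_3$, and the braces are asymptotic to $(2s/a_1)\log n$. In case (iii), they are asymptotic to $a_2\lambda_*^{a_3-a_2}/\{a_3(a_2-a_3)\}$. Substituting for $\lambda_*$ and maximizing over $v$ completes the proof. □
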